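# Learning Ideal Transitions That Were Never Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully decentralized agent would like to learn on ideal transition probabilities, the ones it would face if its teammates responded optimally. Existing methods search the replay buffer for these transitions, which can take exponentially many samples in the number $N$ of agents. We show that they can be computed from a buffer that does not contain them. We study games in which hidden actions add up to a common outcome, observed with unknown Gaussian noise, and the reward is any known Lipschitz function of that outcome. Suppose that teammates change their policies arbitrarily every $b$ visits to a state, that the buffer holds $N^\beta$ such rounds per state, and that every action has probability at least $\delta<1/2$. For large teams, we prove that the minimax gap to the global optimum is, up to logarithmic factors,

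$$\min\{\beta,b\}^{-\frac{2}{\pi}\arctan\frac{\pi}{\log((1-\delta)/\delta)}}.$$

Any fixed accuracy therefore needs only a polynomial buffer and a round length independent of $N$. Our algorithm extrapolates cumulants through a zero-free sector of the complex plane. The lower bounds hold even in deterministic environments.

## 1 Introduction

In fully decentralized multi-agent reinforcement learning (MARL), agents share a reward but never see each other's actions. Each agent's replay buffer mixes the randomness of the environment with the choices of teammates who are themselves learning.

Jiang and Lu [1] showed that independent Q-learning finds the optimal joint policy, when it is unique, if it runs on *ideal transition probabilities*. Their method, I2Q, models the ideal transition as the best next state among those stored in the buffer. This leaves three questions. How can an agent distinguish good teammates from good luck? Must it wait for the optimal joint action to be played, which can take $\delta^{-N}$ steps? And how much non-stationarity can it tolerate with a buffer of polynomial size?

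We answer all three for games with additive effects, such as many robots pushing one object or many devices drawing on one power line. The reward may be any Lipschitz function of the total effect, so it can have many suboptimal equilibria. Searching the buffer is of little use in these games. Without noise, every outcome in a polynomial buffer lies, with high probability, within $O(\sqrt{\log N/N})$ of the mean outcome of the policies that produced it.

The small fluctuations around that mean nevertheless determine what the team could achieve. Our method, ***extrapolated ideal Q-iteration*** (**XIQ**), estimates finitely many cumulants and infers from them the whole set of reachable outcomes. It also gives each agent its part in reaching the best one. For every fixed accuracy, XIQ is near the global optimum with a buffer polynomial in $N$.

We then prove that its dependence on both buffer size and non-stationarity is optimal up to logarithms. A round of length $b$ gives access to $b$ cumulants, and a buffer of size $N^\beta$ gives access to a number of cumulants proportional to $\beta$. The smaller number determines the loss. If policies may change at every step, exponentially many samples are necessary.

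## 2 Related Work

**Decentralized learning.** Distributed Q-learning [4] and I2Q [1] are optimal in deterministic environments. BQL [2] handles stochastic ones, provided that the transition law of every joint action appears in some buffer. Coordinated exploration phases [6] and simulation of a centralized learner [7] also give optimality, by searching over joint policies or joint actions. These methods cover more general games than ours, at a cost exponential in $N$. The guarantees of [8] require a sum of local rewards and have an error proportional to the coupling of the dynamics. The offline method of [3] reweights observed transitions, and [9] identifies hidden actions from diverse demonstrators. We know of no earlier global guarantee polynomial in $N$ for off-policy data with hidden actions and arbitrary nonconcave rewards, and of no earlier matching lower bound.

**Techniques.** Valuing outcomes instead of actions comes from [5, 1]. Steering a population by a common exponential tilt appears in [17]. Extrapolation through a zero-free region is Barvinok's method [10]; related links between zeros and cumulants appear in [11, 12]. Sums of indicators with matching moments are known to be close in distribution [13], and their parameters are hard to estimate [14]. Our lower bounds use the duality between moment matching and polynomial approximation [15, 16]. The additions here are the exact exponent, the removal of unknown noise at no cost in that exponent, and the bounds for changing policies.

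## 3 Method

We begin with the games and the data. We then show that a few cumulants determine the ideal transitions, and build XIQ on this fact.

### 3.1 Preliminaries

There are $N$ agents with finite action sets, a finite state space $\mathcal S$, and a discount factor $\gamma$. Write $H=1/(1-\gamma)$. In state $s$, the joint action $\boldsymbol a$ produces an outcome that all agents observe:

$$y=\frac1N\sum_{j=1}^N g_j(s,a_j)+\xi\in\mathbb R^d,\qquad |g_j|\le1,\quad \xi\sim\mathcal N(0,\Sigma_s),\quad 0\preceq\Sigma_s\preceq I. \tag{1}$$

The team receives $R(s,y)\in[0,1]$ and moves to $s'\sim P(\cdot\mid s,y)$. Both $R$ and $P$ are $L$-Lipschitz in $y$, the latter in total variation. The agents know $N$, $\gamma$, $R$ and $P$. They know neither $\Sigma_s$ nor any effect $g_j$, including their own.

Data at each state are collected in $n$ *rounds*. At the start of round $\tau$, agent $j$ fixes a behavior policy $\mu_{j,\tau}(\cdot\mid s)$ that gives every action probability at least a known $\delta\in(0,1/2]$. This policy may depend on the past in any way. Given the past, the round consists of $b$ independent transitions from $s$, in which agents draw their actions independently. For example, the agents may be learners who update their policies at $s$ after every $b$ visits.

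The buffer $\mathcal D_i$ contains the outcomes, grouped by round, and agent $i$'s own actions and behavior policies. A *fully decentralized algorithm* maps each $\mathcal D_i$ to a policy $\pi_i$. Its *loss* is $\max_s[V^*(s)-V^{\boldsymbol\pi}(s)]$, where $V^*$ is the centralized optimal value.

Define

$$\ell=\log\frac{1-\delta}{\delta},\qquad \theta=\arctan\frac\pi\ell,\qquad \alpha=\frac{\pi}{2\theta}, \tag{2}$$

with $\theta=\pi/2$ when $\delta=1/2$. Thus $\alpha=1$ at $\delta=1/2$ and $\alpha\approx1.64$ at $\delta=0.1$. Unless stated otherwise, $c$, $C$ and $k_0$ are positive constants depending only on $\delta$.

### 3.2 Extrapolating the Ideal Transitions

The ideal transition of agent $i$ is the law (1) when its teammates choose the best completion of $a_i$. Since $a_i$ changes the mean by at most $2/N$, the main task is to learn which means the team can reach.

A *type* is the law of a finitely supported vector $X$ in the unit ball, each of whose atoms has mass at least $\delta$. A *team* $\nu$ is a finitely supported distribution over types. Define

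$$\Lambda_\nu(\lambda)=\int\log\mathbb E e^{\langle\lambda,X\rangle}d\nu,\qquad G_\nu=\nabla\Lambda_\nu,\qquad h_\nu(\lambda)=\int\max\langle\lambda,X\rangle\,d\nu,$$

where the maximum is over the atoms. The tensor $K_m(\nu)=\nabla^m\Lambda_\nu(0)$ is the average $m$-th cumulant.

The true team $\nu_s$ is uniform over the laws of $g_j(s,a_j)$ under $\mu_{j,\tau}$, for all $j$ and $\tau$. Whatever the behavior policies are, $h_{\nu_s}$ is the support function of the reachable means. Moreover, $G_{\nu_s}(\lambda)$ is the mean outcome when each agent picks a uniformly random round and reweights its policy from that round by $e^{\langle\lambda,g_j(s,a_j)\rangle}$.

Fix $\varepsilon\in(0,e^{-2}]$ and put $\rho=\log(1/\delta)/\varepsilon$.

**Lemma 1.** *(i) If $\langle\lambda,y\rangle\le h_\nu(\lambda)$ for all $\lambda$, then $|G_\nu(\lambda)-y|\le\varepsilon$ for some $|\lambda|\le\rho$. (ii) For unit $u$ and $t\ge\rho$, we have $h_\nu(u)-\varepsilon\le\langle u,G_\nu(tu)\rangle\le h_\nu(u)$.*

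*Proof.* The maximizing atom gives $\Lambda_\nu\ge h_\nu-\log(1/\delta)$. Hence $\Lambda_\nu(\lambda)-\langle\lambda,y\rangle+\varepsilon|\lambda|$ is zero at the origin and positive for $|\lambda|>\rho$. The first-order condition at a minimizer gives (i). For (ii), convexity gives $\langle u,G_\nu(tu)\rangle\ge\Lambda_\nu(tu)/t$, and a reweighted mean cannot exceed the maximum. $\square$

It thus suffices to know $G_\nu$ up to radius $\rho$, whereas the buffer only gives its derivatives at zero. *How far do these derivatives reach?* The answer depends on the region where $G_\nu$ is holomorphic.

**Lemma 2.** *Let $u,v$ be unit vectors and $\theta/2\le\varphi<\theta$. The function $z\mapsto\langle v,G_\nu(zu)\rangle$ is holomorphic on the disc $|z|\le1/2$ and on the sector $|\arg z|\le\varphi$. It is bounded by $5$ on the disc and by $C/(\theta-\varphi)$ on the sector.*

*Proof.* It suffices to treat one type, for which the function is

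$$\frac{\mathbb E[\langle v,X\rangle e^{z\langle u,X\rangle}]}{\mathbb E e^{z\langle u,X\rangle}}.$$

On the disc its modulus is at most $e^{1/2}/(2-e^{1/2})<5$.

On the sector, let $Y=\max\langle u,X\rangle-\langle u,X\rangle$. Then $Y\ge0$ and $\Pr(Y=0)\ge\delta$. After cancelling a common factor, the numerator has modulus at most one and the denominator is $\mathbb E e^{-zY}$.

By symmetry, assume $\operatorname{Im}z\ge0$. With $x=Y\operatorname{Im}z$, the number $e^{-zY}$ equals $e^{-x\cot\varphi-ix}$ times a factor in $(0,1]$. The real-linear map $w\mapsto-\operatorname{Im}(e^{-i\varphi}w)$ sends $e^{-x\cot\varphi-ix}$ to $e^{-x\cot\varphi}\sin(\varphi+x)$. The derivative of this expression has the sign of $-\sin x$, and its minimum over $x\ge0$ is at $x=\pi$. Therefore

$$|\mathbb E e^{-zY}|\ge\sin\varphi\,\big(\delta-(1-\delta)e^{-\pi\cot\varphi}\big)=\delta\sin\varphi\,\big(1-e^{-\pi(\cot\varphi-\cot\theta)}\big)\ge c(\theta-\varphi).\qquad\square$$

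Gaussian noise alters only the second cumulant. The next theorem does not use that cumulant.

**Theorem 1.** *Let $k\ge C\varepsilon^{-\alpha}\log(1/\varepsilon)$. Suppose two teams satisfy $\|K_m(\nu)-K_m(\nu')\|_F\le2^{-k}$ for $m=1,3,4,\dots,k$. Then*

$$|G_\nu(\lambda)-G_{\nu'}(\lambda)|\le4\varepsilon\qquad\text{for all }|\lambda|\le\rho.$$

*Proof.* Let $\Delta=K_2(\nu)-K_2(\nu')$, a symmetric matrix of operator norm at most one. For unit $u,v$, set

$$F(z)=\langle v,\;G_\nu(zu)-G_{\nu'}(zu)-z\Delta u\rangle.$$

Its Taylor coefficients of order below $k$ have modulus at most $2^{-k}$. By Lemma 2 and Cauchy's estimate, the coefficient of order $j$ has modulus at most $11\cdot2^j$. Thus $|F|\le24\cdot2^{-k}$ on $|z|\le1/4$.

Take $\varphi=\theta(1-1/\log(1/\varepsilon))$ and $a=\pi/(2\varphi)$. The function

$$\frac{F(z)}{1+z}\,2^{k(4z)^{-a}}$$

is bounded and holomorphic on $\{|z|\ge1/4,\ |\arg z|\le\varphi\}$. On the arc its modulus is at most $24$. On the two rays $(4z)^{-a}$ is imaginary, so Lemma 2 bounds the modulus by $C\log(1/\varepsilon)$. The Phragmén–Lindelöf principle gives

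$$|F(t)|\le C\log(1/\varepsilon)\,(1+t)\,2^{-k(4t)^{-a}},\qquad t\ge1/4.$$

Since $a\le\alpha+2\alpha/\log(1/\varepsilon)$, we have $(8\rho)^a\le C\varepsilon^{-\alpha}$. The choice of $k$ therefore ensures $|F(t)|\le\varepsilon$ on $[0,2\rho]$.

It remains to bound $\Delta$. By convexity and Lemma 1(ii), the increment $\langle u,G(2\rho u)-G(\rho u)\rangle$ lies in $[0,\varepsilon]$ for both teams. Taking $v=u$ in $F(2\rho)-F(\rho)$ gives $\rho|\langle u,\Delta u\rangle|\le3\varepsilon$. Hence $|\Delta\lambda|\le3\varepsilon$ for $|\lambda|\le\rho$, and the claim follows. $\square$

### 3.3 XIQ

*How can cumulants be estimated while teammates keep changing?* Pooling the buffer would give the cumulants of a mixture. We instead form an unbiased estimate within each round and then average.

Let $y^{(1)},\dots,y^{(b)}$ be the outcomes of a round. For $m\le b$, entry $(l_1,\dots,l_m)$ of their $m$-th cumulant has the unbiased estimate

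$$\sum_{\{I_1,\dots,I_j\}}(-1)^{j-1}(j-1)!\prod_{t=1}^j\prod_{e\in I_t}y^{(t)}_{l_e}, \tag{3}$$

where the sum is over set partitions of $\{1,\dots,m\}$. Let $\hat K_m$ be $N^{m-1}$ times the average of (3) over rounds. Cumulants add over independent variables, so for $m\ne2$ this estimates $K_m(\nu_s)$. We also use

$$\hat\Sigma_s=\frac1{2n}\sum_\tau(y_\tau^{(1)}-y_\tau^{(2)})(y_\tau^{(1)}-y_\tau^{(2)})^\top,\qquad \hat g_i(s,a)=\frac Nn\sum_\tau\frac{\mathbf 1\{a^{(1)}_{i,\tau}=a\}}{\mu_{i,\tau}(a\mid s)}\,y^{(1)}_\tau. \tag{4}$$

Each agent fits a surrogate team $\hat\nu_s$ to the cumulants and plans with $\lambda$ in place of the joint action:

$$\begin{aligned}\hat Q(s,y)&=R(s,y)+\gamma\sum_{s'}P(s'\mid s,y)\hat V(s'),\\ \hat V(s)&=\max_{|\lambda|\le\rho}\ \mathbb E_{\hat\xi\sim\mathcal N(0,\hat\Sigma_s)}\,\hat Q\big(s,G_{\hat\nu_s}(\lambda)+\hat\xi\big).\end{aligned} \tag{5}$$

Given a maximizer $\lambda_s$, it plays

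$$\pi_i(a\mid s)=\frac1n\sum_\tau\frac{\mu_{i,\tau}(a\mid s)\,e^{\langle\lambda_s,\hat g_i(s,a)\rangle}}{\sum_{a'}\mu_{i,\tau}(a'\mid s)\,e^{\langle\lambda_s,\hat g_i(s,a')\rangle}}. \tag{6}$$

---
**Algorithm 1.** XIQ, run separately by every agent $i$

1. For every state, compute the estimates (3) and (4) from $\mathcal D_i$.
2. Find a team $\hat\nu_s$ with $\|K_m(\hat\nu_s)-\hat K_m\|_F\le2^{-k-1}$ for $m=1,3,\dots,k$. If there is none, use any team.
3. Solve (5) by value iteration and select $\lambda_s$.
4. Return the policy (6).
---

Steps 2 and 3 use only the common outcomes and break ties by a fixed rule. All agents therefore obtain the same $\lambda_s$, even when there are many optimal joint policies. The proof leaves enough slack to run step 2 on a finite net of types, where it is a linear program of size independent of $N$ after replacing the norm by entrywise constraints.

**Theorem 2.** *Let $k$ be as in Theorem 1. Suppose that $b\ge k$ and*

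$$n\ge N^{2k}\big(kd\log(2N|\mathcal S|)\big)^{Ck}.$$

*With probability at least $1-1/N$, the loss of XIQ is at most $LH^2(12\varepsilon+3N^{-1/2})$.*

*Proof.* See Appendix A.1. $\square$

### 3.4 Assumptions

Some structure on the effects is needed, since otherwise an unseen joint action could have any outcome. Some structure on the noise is also needed. A group of teammates and a noise source with the same law give everyone else identical buffers, but only the teammates can be steered.

We assume that $R$ and $P$ are known because good outcomes may never appear in the data. An unknown additive reward can be included as a coordinate of $y$. Actions in a polytope with affine effects are covered by exploring its vertices, since Lemma 1 applies to the convex hull of the reachable means.

The term $N^{-1/2}$ comes from the agents' independent randomization. The guarantee is therefore a statement about large teams.

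## 4 Lower Bounds

All hard games below are deterministic and have binary actions, $d=2$, $|\mathcal S|=2$ and $L=1$. The bounds apply to every fully decentralized algorithm, even with a shared random seed.

### 4.1 A Cooperation Game

One group of agents, the *deciders*, must judge whether another group, the *workers*, is strong enough to make a joint project worthwhile.

**Lemma 3.** *Let $N\ge12$. Consider two groups of at most $2N/3$ workers with scalar effects, whose behavior policies may be drawn at random in advance. Suppose their largest possible total effects differ by at least $\Delta N$, while the laws of their recorded total effects are within total variation $1/2$. Then every algorithm has expected loss at least $\Delta/128$ in some game.*

*Proof.* The workers control $y_1$. Write its two possible maxima as $x\pm\Delta'/2$, where $\Delta'\ge\Delta$. There are $M=\lfloor N/3\rfloor$ deciders, who explore uniformly and have effects $0$ or $1$ on $y_2$. All other agents have zero effect. The first state gives the reward

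$$R(y)=\tfrac12+\tfrac14\operatorname{clip}(y_2,0,1)\operatorname{clip}(y_1-x,-2,2)$$

and leads to an absorbing state with zero rewards and effects.

With the weaker workers, the loss is at least $(\Delta'/8)\,\mathbb E y_2$. With the stronger workers, it is at least $(\Delta'/8)(M/N-\mathbb E y_2)$. The deciders' pooled buffers are within total variation $1/2$, so the two values of $\mathbb E y_2$ differ by at most $M/(2N)$. The losses thus sum to at least $\Delta M/(16N)\ge\Delta/64$. $\square$

### 4.2 Buffer Size

**Theorem 3.** *Fix $k\ge k_0$. For all sufficiently large $N$, if $nb\le N^{k/2-1}$, every algorithm has expected loss at least $c\,k^{-1/\alpha}/\log k$ in some game. This holds even if behavior policies never change.*

*Proof.* See Appendix A.2. $\square$

### 4.3 Non-Stationarity

No polynomial amount of data compensates for short rounds.

**Theorem 4.** *Let $\delta<1/2$, and fix $b\ge k_0$ and $\beta>0$. For all sufficiently large $N$, if $n\le N^\beta$, every algorithm has expected loss at least $c\,b^{-1/\alpha}/\log b$ for some game and some behavior policies.*

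*Proof.* See Appendix A.3. $\square$

When policies can change at every step, even small changes have an exponential cost.

**Theorem 5.** *Let $b=1$, $0<\omega\le1/2-\delta$ and $1\le n\le e^{N\omega^2/16}/12$. Every algorithm has expected loss at least $2^{-10}$ in some game where all behavior probabilities stay within $\omega$ of $1/2$.*

*Proof.* See Appendix A.4. $\square$

### 4.4 The Minimax Loss

Fix $|\mathcal S|\ge2$, $d\ge2$, $L\ge1$ and $\gamma$. Let $\mathcal E_N(\beta,b)$ be the minimax expected loss with $n=\lceil N^\beta\rceil$, where the worst case is over games and behavior policies.

**Corollary 1.** *Let $\delta<1/2$ and $r=\min\{\beta,b\}\ge k_0$. Then*

$$\frac{c\,r^{-1/\alpha}}{\log r}\le\liminf_{N\to\infty}\mathcal E_N(\beta,b)\le\limsup_{N\to\infty}\mathcal E_N(\beta,b)\le CLH^2\Big(\frac{\log r}{r}\Big)^{1/\alpha}.$$

*Proof.* For the upper bound, apply Theorem 2 with $k=\lfloor r/3\rfloor$ and $\varepsilon=C(\log k/k)^{1/\alpha}$. The failure event contributes at most $H/N$. For the lower bound, use Theorem 3 with $k=\lceil2\beta\rceil+4$ if $\beta\le b$, and Theorem 4 with exponent $\beta+1$ otherwise. $\square$

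## 5 Closing Remarks

In games with additive effects, ideal transitions can be learned without ever being observed, despite unknown Gaussian noise and learning teammates. Corollary 1 gives the price of limited data and of non-stationarity through a single exponent, set by how much the teammates explore.

The degree of the polynomial grows quickly with the accuracy, and Theorem 3 shows that this is unavoidable for off-policy data. Agents who design their exploration together may need much less. The logarithmic gap in Corollary 1, the best guarantee for small teams, and the case of interacting effects remain open.

## A Proof

### A.1 Proof of Theorem 2

**Estimation.** Replace each round's term by its conditional mean given the past. Then:

- $\hat K_m$ becomes $K_m(\nu_s)$ for $m\ne2$;
- $\hat\Sigma_s$ becomes $\Sigma_s+K_2(\nu_s)/N$;
- $\hat g_i(s,a)$ becomes $g_i(s,a)+o_{i,s}$, where the offset $o_{i,s}$ does not depend on $a$.

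Each error is thus an average of martingale differences. If these have $L^q$ norm at most $\sigma$, with $q\ge2$, Burkholder's inequality bounds the $L^q$ norm of their average by $q\sigma/\sqrt n$. By Markov's inequality, the error exceeds $eq\sigma/\sqrt n$ with probability at most $e^{-q}$.

Each coordinate of $y$ has $L^q$ norm at most $2\sqrt q$. By Hölder's inequality, we may take $\sigma=2k^{2k}(2\sqrt{kq})^k$ for (3) and for $\hat\Sigma_s$, and $\sigma=4N\sqrt q/\delta$ for $\hat g_i$. There are at most $M=|\mathcal S|(kd^k+Nd/\delta)$ scalar estimates. Take $q=2+\log(NM)$.

For the stated $n$, the following holds with probability at least $1-1/N$. The averages of (3) and the entries of $\hat\Sigma_s$ have error at most $N^{1-k}(2d)^{-k}/4$, and the coordinates of $\hat g_i$ have error at most $\varepsilon/(\rho\sqrt d)$. Since $\operatorname{tr}K_2\le1$ and $2^{-k}\le\varepsilon^2$, this gives

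$$\|\hat K_m-K_m(\nu_s)\|_F\le2^{-k-2}\ \ (m\ne2),\qquad \|\hat\Sigma_s-\Sigma_s\|_{\rm tr}\le\varepsilon^2+\tfrac1N,\qquad |\hat g_i-g_i-o_{i,s}|\le\tfrac\varepsilon\rho.$$

On this event step 2 is feasible, and Theorem 1 gives $|G_{\hat\nu_s}-G_{\nu_s}|\le4\varepsilon$ on $|\lambda|\le\rho$. For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_{\rm tr}$ [18]. We can therefore couple the noises so that $\mathbb E|\xi-\hat\xi|\le\varepsilon+N^{-1/2}$.

**Planning.** We have $0\le\hat V\le H$, so $\hat Q(s,\cdot)$ is $LH$-Lipschitz. By Lemma 1(i), the mean outcome of every joint action is within $5\varepsilon$ of $G_{\hat\nu_s}(\lambda)$ for some $|\lambda|\le\rho$. The true Bellman operator thus satisfies $T\hat V\le\hat V+LH(6\varepsilon+N^{-1/2})$, and

$$V^*\le\hat V+LH^2(6\varepsilon+N^{-1/2}).$$

**Execution.** The offset cancels in (6). Replacing $g_i$ by $\hat g_i-o_{i,s}$ changes each exponent by at most $\varepsilon$. Along a linear interpolation of the exponents, the derivative of the mean effect is a covariance of norm at most $\varepsilon$. Hence the mean outcome of $\boldsymbol\pi$ is within $\varepsilon$ of $G_{\nu_s}(\lambda_s)$, and within $5\varepsilon$ of $G_{\hat\nu_s}(\lambda_s)$.

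By independence, the average effect is within $N^{-1/2}$ of its mean in expectation. Thus $T^{\boldsymbol\pi}\hat V\ge\hat V-LH(6\varepsilon+2N^{-1/2})$, and

$$V^{\boldsymbol\pi}\ge\hat V-LH^2(6\varepsilon+2N^{-1/2}).$$

Combining the two bounds proves the theorem. $\square$

### A.2 Proof of Theorem 3

The main step shows that the exponent in Theorem 1 cannot be improved.

**Lemma 4.** *For each $k\ge k_0$, there are an integer $B$ and two blocks of $B$ binary agents with the following properties. Their effects are rational numbers in $[-1,1]$ and their action probabilities lie in $[\delta,1-\delta]$. The two total effects have the same first $k$ moments, but their maxima differ by at least $cBk^{-1/\alpha}/\log k$.*

*Proof.* Consider the centered variables $g\,(\mathrm{Bernoulli}(p)-p)$ for $g\in[0,1]$ and $p\in[\delta,1-\delta]$. Put $t=\log(p/(1-p))\in[-\ell,\ell]$, and denote the cumulants by $\kappa_m(g,t)$. The maximum of this variable is $g(1-p)$.

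Let $A$ be a real linear combination of $\kappa_2,\dots,\kappa_k$ with $|A(g,t)-g(1-p)|\le\eta$ everywhere. We first prove

$$\eta\ge c\,k^{-1/\alpha}/\log k. \tag{7}$$

If $\delta=1/2$, then $A$ is an even polynomial in $g$. Polynomials of degree $k$ approximate $|g|$ on $[-1,1]$ with error at least $c/k$ [19], which gives (7). Assume now that $\delta<1/2$ and $0<\eta\le1/4$.

*Step 1: removing the linear part.* Define

$$A_1(g,t)=A(g,t)-2A(g/2,t),\qquad M=\sup_{g>0,\,t}\frac{|A_1(g,t)|}{g^2}<\infty.$$

Then $|A_1|\le3\eta$. Since $A=O(g^2)$, telescoping gives

$$A(g,0)=\sum_{j\ge0}2^jA_1(2^{-j}g,0)\le2Mg^2.$$

At $g=4\eta$ the left side is at least $\eta$. Hence

$$M\ge1/(32\eta). \tag{8}$$

*Step 2: isolating one zero.* Differentiating the expansion $e^t/(1+e^t)^2=-\sum_{j\text{ odd}}(i\pi j-t)^{-2}$ gives, for $m\ge2$,

$$\kappa_m(g,t)=-2(m-1)!\sum_{j\ge1\text{ odd}}\operatorname{Re}\Big(\frac g{i\pi j-t}\Big)^m.$$

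So there is a real polynomial $\Phi$ of degree at most $k$, with $\Phi(0)=\Phi'(0)=0$, such that

$$A_1(g,t)=\sum_{j\ge1\text{ odd}}\operatorname{Re}\Phi\Big(\frac g{i\pi j-t}\Big). \tag{9}$$

Replacing $(g,t)$ by $(g/l,t/l)$, for odd $l$, retains exactly the terms with $l\mid j$. The terms are $O(j^{-2})$, so Möbius inversion applies:

$$\operatorname{Re}\Phi\Big(\frac g{i\pi-t}\Big)=\sum_{l\ge1\text{ odd}}\operatorname{M\ddot ob}(l)\,A_1(g/l,t/l).$$

The right side has modulus at most $\sum_{l\ge1}\min\{3\eta,Mg^2/l^2\}\le2g\sqrt{3\eta M}$.

Let $W$ consist of the points $g/(i\pi-t)$ and their conjugates. We have shown

$$|\operatorname{Re}\Phi(w)|\le C\sqrt{\eta M}\,|w|\qquad(w\in W). \tag{10}$$

The set $W$ contains all arguments of $\Phi$ in (9). It also contains every point of modulus at most $r_0=(\pi^2+\ell^2)^{-1/2}$ whose angle to the real axis is at least $\theta$.

*Step 3: a bound near the origin.* Suppose a polynomial $Q$ of degree at most $k$ is bounded by one on the part of the unit disc at angle at least $\varphi\le\pi/2$ from the real axis. We claim that

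$$|Q(w)|\le e^2\qquad\text{for }|w|\le k^{-2\varphi/\pi}. \tag{11}$$

Since $|Q|\le1$ on $[-i,i]$, Bernstein's growth inequality gives $|Q|\le(1+\sqrt2)^k\le e^k$ on the unit disc. In the sector $\{|w|<1,\ |\arg w|<\varphi\}$, the bounded harmonic function $\frac4\pi\operatorname{Re}\arctan(w^{\pi/(2\varphi)})$ is zero on the sides and one on the arc. By the harmonic Schwarz lemma it is at most $2|w|^{\pi/(2\varphi)}$. The maximum principle gives $\log|Q(w)|\le2k|w|^{\pi/(2\varphi)}$. The opposite sector is symmetric, which proves (11).

*Step 4: bounding $M$ from above.* Set $\psi=1/\log k$ and $\varphi=\theta+\psi$, which is below $\pi/2$ for $k\ge k_0$. If $|w|\le r_0/2$ and $w$ is at angle at least $\varphi$ from the real axis, the disc of radius $|w|\sin\psi$ about $w$ lies in $W$. The gradient estimate for harmonic functions and (10) give

$$|\Phi'(w)|\le C\sqrt{\eta M}\log k.$$

By (11), the same bound holds on the whole disc $|w|\le ck^{-1/\alpha}$, with a larger $C$. As $\Phi(0)=\Phi'(0)=0$, the Schwarz lemma gives

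$$|\operatorname{Re}\Phi(w)|\le C\sqrt{\eta M}\,k^{1/\alpha}(\log k)\,|w|^2$$

on that disc. By (10), this also holds on the rest of $W$. Substitution in (9) yields $M\le C\sqrt{\eta M}\,k^{1/\alpha}\log k$. Together with (8), this proves (7).

*Step 5: constructing the blocks.* The bound (7), with $c$ halved, already holds on some finite set of rational pairs $(g,p)$. Otherwise, take better approximants on increasing finite sets that exhaust the rational pairs. They are bounded in a finite-dimensional space, and a limit point would contradict (7).

On this finite set, linear programming duality gives rational weights $w_{g,p}$ with

$$\sum|w_{g,p}|\le1,\qquad\sum w_{g,p}\kappa_m=0\ \ (2\le m\le k),\qquad\sum w_{g,p}\,g(1-p)\ge\frac{c\,k^{-1/\alpha}}{\log k}.$$

Let $B$ be their common denominator. Put $B|w_{g,p}|$ agents with parameters $(g,p)$ in one block or the other according to the sign of $w_{g,p}$. Pad both blocks with agents of zero effect. Both totals are centered, their cumulants agree through order $k$, and their maxima differ as claimed. $\square$

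A group of uniformly exploring agents hides the remaining difference.

**Lemma 5.** *Let $Z_0,Z_1$ be bounded random vectors in $\mathbb Z^b$ with equal mixed moments through order $J$. Let $U$ have independent $\mathrm{Bin}(M,1/2)$ coordinates. Add to $U$ either $u$ independent copies of $Z_0$ or $u$ independent copies of $Z_1$. The two laws are within total variation $C'uM^{-(J+1)/2}$, where $C'$ does not depend on $u$ or $M$.*

*Proof.* Replacing one copy at a time reduces the claim to $u=1$. The difference of the generating functions of $Z_0$ and $Z_1$ is a Laurent polynomial vanishing to order $J+1$ at $(1,\dots,1)$. It is therefore a finite sum of terms, each a fixed Laurent polynomial times $J+1$ factors of the form $z_l-1$.

The $\ell_1$ norm of coefficients is submultiplicative. By unimodality, the norm of $(z-1)((1+z)/2)^{M'}$ is twice the largest binomial probability, which gives at most $2/\sqrt{M'}$. Apply this to each factor with $M'=\lfloor M/(J+1)\rfloor$. $\square$

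To prove Theorem 3, let $D$ be a common denominator of the effects in Lemma 4. The workers consist of $\lfloor N/(3B)\rfloor$ copies of one block and $\lfloor N/3\rfloor$ uniform agents with effects $0$ or $1/D$.

Apply Lemma 5 in dimension one, with $J=k$, to the effects multiplied by $D$. The two laws of all $nb$ recorded totals are within total variation $O(nbN^{(1-k)/2})=o(1)$. Their maxima differ by at least $cNk^{-1/\alpha}/\log k$. Lemma 3 completes the proof. $\square$

### A.3 Proof of Theorem 4

Take the blocks of Lemma 4 with $k=b$, and measure effects in units of $1/D$. Fix $J>2\beta+1$. We add a few *decoys*, whose changing policies make the outcomes of a whole round agree in all mixed moments through order $J$.

*Step 1: symmetric functions.* Let $Z_0,Z_1$ be the block totals and $\phi_i(x)=\mathbb E(1+x)^{Z_i}$. Their first $b$ moments agree, so $\log(\phi_1/\phi_0)=\sum_{m>b}c_mx^m$.

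Use one variable $x_l$ for each transition in a round, and put $e_m=\sum_{l=1}^bx_l^m$. Every symmetric formal power series in $x$ is a formal power series in $e_1,\dots,e_b$. For $m>b$, homogeneity shows that $e_m$ has no constant or linear term in these variables.

Choose distinct $p_0,\dots,p_b\in[\delta,1-\delta]$. For $1\le j\le b$, set

$$\zeta_j=\sum_{l=1}^b\log\frac{1+p_jx_l}{1+p_0x_l}=\sum_{m\ge1}\frac{(-1)^{m-1}}m(p_j^m-p_0^m)\,e_m.$$

The matrix $(p_j^m-p_0^m)_{1\le j,m\le b}$ is invertible by the Vandermonde determinant. The formal inverse function theorem therefore expresses $e_1,\dots,e_b$ as power series in $\zeta$. Consequently,

$$\sum_{l=1}^b\log\frac{\phi_1(x_l)}{\phi_0(x_l)}=F(\zeta), \tag{12}$$

where $F$ has no constant or linear term.

*Step 2: matching moments.* Let $F_2$ be the quadratic part of $F$. Choose a positive definite quadratic form $Q_1$ such that $Q_0=Q_1+F_2$ is also positive definite. Each $Q_i$ is the cumulant generating function of a nondegenerate Gaussian on $\mathbb R^b$.

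The vector of moments of orders $1$ to $J$ of such a Gaussian lies in the interior of the convex hull of the moment vectors of point masses. Otherwise a nonzero, nonnegative polynomial would have Gaussian mean zero. Finitely many points suffice to keep both Gaussian vectors in the interior, and we may perturb these points to be rational. Let the integer $A$ bound their coordinates in absolute value.

As $t\to\infty$, the series $Q_1(\zeta)+t^2F(\zeta/t)$ converges coefficientwise to $Q_0$. For large $t$, there are therefore random vectors $V^0,V^1$ supported on these points whose cumulant generating functions agree, through degree $J$, with this series and with $Q_1$ respectively. Thus

$$\log\mathbb E e^{\langle tV^0,\zeta\rangle}-\log\mathbb E e^{\langle tV^1,\zeta\rangle}=t^2F(\zeta)\quad\text{through degree }J. \tag{13}$$

Fix such an integer $t$ for which $tV^i$ is integer-valued and $2bAt\le Bt^2$.

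*Step 3: the decoys.* A *unit* of kind $i\in\{0,1\}$ consists of $t^2$ blocks of kind $i$ and $2bAt$ decoys with effects $0$ or $1$. In each round, draw a fresh $V^i$. For each $j\ge1$, exactly $t(V^i_j+A)$ decoys play $1$ with probability $p_j$. The other decoys use $p_0$.

The joint generating function of the unit's $b$ totals is

$$\prod_{l=1}^b\Big[\phi_i(x_l)^{t^2}(1+p_0x_l)^{2bAt}\Big]\cdot e^{tA\sum_j\zeta_j}\cdot\mathbb E e^{\langle tV^i,\zeta\rangle}.$$

By (12) and (13), these functions agree for $i=0,1$ through total degree $J$ in $x$. Decoys form at most half of a unit, so the maxima still differ by at least $c\,b^{-1/\alpha}/\log b$ per agent.

Use as many independent units as fit in $N/3$ agents, and add $\lfloor N/3\rfloor$ uniform agents as in Appendix A.2. The size of a unit does not depend on $N$. Lemma 5 bounds the total variation over all rounds by $O(N^{\beta+(1-J)/2})=o(1)$. Lemma 3 completes the proof. $\square$

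### A.4 Proof of Theorem 5

Let $m=\lfloor N/6\rfloor$. The assumption on $n$ implies $m\ge N/8$ and $m\omega^2\ge1$.

The stronger group has $4m$ uniform workers with effects $\pm1/2$, so its total is $Z\sim\mathrm{Bin}(4m,1/2)-2m$. The weaker group has $2m$ workers with the same effects, each choosing $+1/2$ with probability $p$. The maxima differ by $m\ge N/8$.

For integers $|z|\le m$, the beta integral gives

$$\binom{4m}{2m+z}\ \propto\ \binom{2m}{m+z}\int_0^1\!\!\int_0^1u^{m+z}v^{m-z}\big[(1-u)(1-v)\big]^{m-1}du\,dv,$$

with a factor independent of $z$. Setting $p=u/(u+v)$ shows that $Z$, conditioned on $|Z|\le m$, is exactly a mixture of the laws $\mathrm{Bin}(2m,p)-m$.

Given $|p-1/2|>\omega$, Chebyshev's inequality shows that this variable has modulus at least $m\omega$ with probability at least $1/2$. Conditioning on $|Z|\le m$ can only reduce the upper tail of $|Z|$. Hoeffding's inequality therefore gives

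$$\Pr(|p-1/2|>\omega)\le2\Pr(|Z|\ge m\omega)\le4e^{-m\omega^2/2}.$$

In each round, draw $p$ from the mixing law and replace it by $1/2$ if $|p-1/2|>\omega$. The totals of the two groups are then within total variation

$$2e^{-m/2}+4e^{-m\omega^2/2}\le6e^{-N\omega^2/16}$$

per round, and hence within $1/2$ over $n$ rounds. Lemma 3 with $\Delta=1/8$ gives the claim. $\square$
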